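\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\xm}{\underline{x_s}}
\newcommand{\xM}{\overline{x_s}}
\newcommand{\Vh}{\widehat V}
\newcommand{\fin}{\hfill$\Box$\par\medskip}
\newcommand{\proof}{\noindent{\sc Proof}.~}
\newcommand{\step}[1]{\par\smallskip\noindent{\sc #1}.~}
\newtheorem{theo}{\bf \sffamily Theorem}
\newtheorem{prop}{\bf \sffamily Proposition}
\newtheorem{lemma}{\bf \sffamily Lemma}
\newtheorem{rem}{\bf \sffamily Remark}

\begin{document}
\title{\sffamily\bfseries Chattering and arbitrary optimal controls in the Gate Control Theory of Pain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
We study the optimal control problem posed by G. Díaz and J.I. Díaz for the Britton--Skevington model of pain. Their main theorem states that, under a bound on the slope of the final cost, the optimal control is unique and bang-bang with one switching. We show that this fails, and we determine what the bound does imply. For the hyperbolic tangent synapses of their examples, with suitably tuned constants, a narrow control interval and a long horizon, every optimal control switches infinitely many times. For general synapses (with Lipschitz couplings and an input synapse of positive derivative), positive control bounds and free resting potentials and thresholds, a measurable control is the unique optimal control of some model if and only if it is maximal near the final time. With resting potentials $-70$ and thresholds $-55$, every measurable control that is maximal near both ends of the time interval occurs. Optimal controls may also fail to exist or to be unique.
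\end{abstract}

\section{Introduction and some preliminaries}

This paper asks how much can be said about the optimal stimulation of the pain gate of R. Melzack and P.D. Wall \cite{MW}. In the model of N.F. Britton and S.M. Skevington \cite{BS}, the potentials of an excitatory cell, an inhibitory cell and a T-cell start from their resting values $V_{E0},V_{I0},V_{T0}$ and satisfy
\begin{equation}
\left\{
\begin{array}{l}
\tau_E\dot V_E=-V_E+V_{E0}+g_{sE}(x_s),\\[.1cm]
\tau_I\dot V_I=-V_I+C_I+G_T(V_T),\\[.1cm]
\tau_T\dot V_T=-V_T+B+g_{sT}(x_s)+G_E(V_E)-G_I(V_I)
\end{array}
\right.
\label{sys}
\end{equation}
(see Section \ref{sec:model} for the data). G. Díaz and J.I. Díaz \cite{DD} took the small fiber frequency $x_s\in L^\infty(0,t_f;[\xm,\xM])$ as a control and proposed to minimize
\begin{equation}
\J(x_s)=\int_0^{t_f}\Big(\frac12V_T^2-Q\,g_{sT}(x_s)\Big)dt+S\big(V_T(t_f)\big),
\label{cost}
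\end{equation}
where $Q>0$ and $S\in\mathcal C^1$ measures the final pain. Theorem 5 of \cite{DD} assumes
\begin{equation}
0<S'_-\le S'\le S'_+<\tau_TQ,
\label{S}
\end{equation}
together with two conditions on an auxiliary constant, which hold whenever that constant is large enough. It concludes that the optimal control is unique, and equals $\xm$ up to a switching time and $\xM$ afterwards.

Our study has two parts, and \eqref{S} holds in all our examples. The first part concerns the hyperbolic tangent family used in the simulations of \cite{DD}. For suitably tuned constants, a narrow interval $[\xm,\xM]$ and a large $t_f$, every optimal control brings the active cells exactly to a stationary state after infinitely many switchings. It keeps them there with an intermediate frequency, and then leaves through infinitely many further switchings. Either the inhibitory loop or the excitatory branch can produce this behaviour. So the single switching cannot be replaced by any finite number.

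The second part concerns general synapses, under the mild regularity conditions of Section \ref{sec:model} and with $\xm>0$. The remark preceding Theorem 5 of \cite{DD} observes that \eqref{S} forces $x_s=\xM$ near $t_f$. We prove that this is the only restriction: for any membrane constants and any horizon, every measurable control with that property is the unique optimal control of some model. If the resting potentials and thresholds are required to be $-70$ and $-55$, we obtain all such controls that also equal $\xM$ near $t=0$. The same construction gives models with no optimal control and models with at least two.

Section \ref{sec:model} fixes the hypotheses and the equations of the co-states. The two parts are then carried out in Sections \ref{sec:fuller} and \ref{sec:all}.

Both phenomena are known in other control problems. Infinitely many optimal switchings (chattering) were discovered by Fuller \cite{Fu} and studied systematically by Zelikin and Borisov \cite{ZB}. Robin, Boscain, Sigalotti and Sugny \cite{RBSS} applied that theory to a quantum system. The planar criterion in \cite[Appendix D]{RBSS} covers higher order perturbations of Fuller's problem. It does not apply here, since our reduced cost has extra terms of the same weight as Fuller's. In the terminology of Lewis \cite{Le}, our singular arc has local, but not intrinsic, order two. We therefore give a direct proof. It combines the classical junction argument of Kelley, Kopp and Moyer \cite{KKM} with an energy inequality of the kind used for free boundaries in \cite{ADS}. The second part is inspired by Sussmann's theorem \cite{Su} that every measurable control is time-optimal for some smooth system. There the vector fields are free. Here the wiring, the monotonicity of the synapses and the form of the cost are prescribed. We know of no earlier result of either kind for \eqref{sys}--\eqref{cost}.

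\section{On the model and its co-states}
\label{sec:model}

In \cite{DD} the couplings are
$$
G_E=g_{ET}\circ f_E,\qquad G_I=g_{IT}\circ f_I,\qquad G_T=g_{dI}\circ\varphi\circ f_T .
$$
Each firing rate $f_k$ is continuous, vanishes up to a threshold $V_{uk}$, and is $\mathcal C^1$ and strictly increasing beyond it. The functions $g_{jk}$, $\varphi$ and $\psi$ are $\mathcal C^1$ and strictly increasing on $\R_+$ and vanish at $0$, and the $g_{jk}$ are bounded. The large fiber frequency $x_l\ge0$ and the cognitive parameter $\alpha_{cI}$ enter through
$$
B=V_{T0}+g_{lT}(x_l),\qquad C_I=V_{I0}+g_{lI}(x_l)+\alpha_{cI}g_{cI}(\psi(x_l)).
$$
We call the data {\em admissible} if, in addition, the $G_k$ are Lipschitz continuous, $g_{sT}'>0$, and \eqref{S} holds. We call them {\em standard} if $V_{k0}=-70$ and $V_{uk}=-55$ for the three cells. Our examples have $\alpha_{cI}=0$.

Any $B>V_{T0}$ and $C_I>V_{I0}$ can be prescribed. So can any bounded Lipschitz function $G_k$ that vanishes up to $V_{uk}$ and is $\mathcal C^1$ and strictly increasing on $[V_{uk},\infty)$: take $f_k(V)=(V-V_{uk})_+$ and $\varphi(x)=x$. The {\em $\tanh$ family} (see \cite[Remark 2]{DD}, which follows \cite{BCS}) consists of the standard data
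$$
f_k(V)=L(V+55)_+,\qquad g_{jk}(x)=c_{jk}\tanh x,\qquad \varphi(x)=x^n\quad(n\hbox{ odd}),
$$
with positive constants $L$ and $c_{jk}$.

Suppose that $g_{sE}$ and $g_{sT}$ are multiples of one function $u$, as in the $\tanh$ family. Then weak-$*$ convergence of $u(x_s)$ implies uniform convergence of the potentials and convergence of $\J$. Hence an optimal control exists in that case.

Given a control $x_s^*$ with potentials $V_k^*$, we define the co-states by
\begin{equation}
\left\{
\begin{array}{ll}
\tau_T\dot p=p-V_T^*-G_T'(V_T^*)\,q,& p(t_f)=S'(V_T^*(t_f))/\tau_T,\\[.1cm]
\tau_I\dot q=q+G_I'(V_I^*)\,p,& q(t_f)=0,\\[.1cm]
\tau_E\dot r=r-G_E'(V_E^*)\,p,& r(t_f)=0 .
\end{array}
\right.
\label{adj}
\end{equation}
Let $x_s^*$ be optimal, and let the $G_k$ be $\mathcal C^1$ near its trajectory on some interval $[t',t_f]$. The Pontryagin Principle (see \cite{BP,FR}) says that, for almost every $t\in[t',t_f]$,
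\begin{equation}
x_s^*(t)\ \hbox{ minimizes }\ x\mapsto(p(t)-Q)\,g_{sT}(x)+r(t)\,g_{sE}(x)\ \hbox{ on }[\xm,\xM].
\label{pmp}
\end{equation}

\begin{rem}\rm
Two steps in \cite{DD} account for the disagreement with our results. The adjoint system there is not formed with the transposed Jacobian, which leads to $r\equiv0$. Also, the proof of Theorem 5 uses an inequality $\tau_T\dot P_T>P_T+K$ for the co-state of the T-cell. This requires an upper bound on $K$, whereas the hypotheses bound $K$ from below.\fin
\end{rem}

The next identity is the one behind Mangasarian's sufficient condition \cite{Ma}. For a second control $x_s$, we write $\delta$ for the value of a quantity under $x_s$ minus its value under $x_s^*$, and we set
$$
R_k=G_k(V_k)-G_k(V_k^*)-G_k'(V_k^*)\,\delta V_k .
$$

\begin{lemma}
Let $S$ be affine, and let each $G_k$ be differentiable at $V_k^*(t)$ for almost every $t$. Then
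$$
\delta\J=\int_0^{t_f}\Big((p-Q)\,\delta g_{sT}+r\,\delta g_{sE}+\frac12(\delta V_T)^2+pR_E-pR_I+qR_T\Big)dt .
$$
\label{lem:id}
\end{lemma}
\proof By \eqref{sys} and \eqref{adj}, the derivative of $\tau_Tp\,\delta V_T+\tau_Iq\,\delta V_I+\tau_Er\,\delta V_E$ is
$$
-V_T^*\delta V_T+p\,\delta g_{sT}+r\,\delta g_{sE}+pR_E-pR_I+qR_T .
$$
Its integral is $S'\,\delta V_T(t_f)=\delta S$. Substituting this into \eqref{cost} gives the result.\fin

The computation uses $\delta g_{sT}$ and $\delta g_{sE}$ only as functions of time. It therefore remains valid if the second control acts through a different synapse $g_{sE}$.

We also give a proof, without co-states, of the observation from \cite{DD} quoted in the Introduction.

\begin{prop}[The final arc]
For admissible data, every optimal control equals $\xM$ almost everywhere near $t_f$.
\label{prop:final}
\end{prop}
\proof Replace an optimal control $x_s^*$ by $\xM$ on $[t_f-h,t_f]$, and put $D=\int\delta g_{sT}\,dt\ge0$. Since $g_{sT}'>0$, we have $0\le\delta g_{sE}\le C\,\delta g_{sT}$. Gronwall's inequality gives $|\delta V_k|\le CD$, and then $\tau_T\,\delta V_T(t_f)\le(1+Ch)D$, with $C$ independent of $h$. Thus
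$$
0\le\delta\J\le\big(S_+'/\tau_T-Q+Ch\big)D .
$$
By \eqref{S}, $D=0$ when $h$ is small.\fin

\section{Chattering in the hyperbolic tangent family}
\label{sec:fuller}

We say that a control {\em chatters} if there are times $0<t_0<t_{\rm in}<t_{\rm out}<t_f$ such that, after modification on a null set:
\begin{itemize}
\item on $[t_{\rm in},t_{\rm out}]$ it is constant and interior to the control interval;
\item on $[t_0,t_{\rm in})\cup(t_{\rm out},t_f]$ it takes only the two extreme values, and its switching times are isolated;
\item these switching times accumulate at $t_{\rm in}$ and at $t_{\rm out}$.
\end{itemize}
We shall reduce \eqref{sys}--\eqref{cost} to the following problem for $Y=(y,z)\in\R^2$:
\begin{equation}
\left\{
\begin{array}{l}
\displaystyle\hbox{minimize }\int_0^{t_f}\ell(Y)\,dt+\Psi(Y(t_f)),\\[.3cm]
\dot y=a(Y)+w,\quad\dot z=b(Y),\quad|w|\le\varepsilon,\quad Y(0)=Y_0\neq0 .
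\end{array}
\right.
\label{planar}
\end{equation}
Here $a$ and $b$ are Lipschitz continuous, $\ell$ is continuous, all three are analytic near $0$, and $\Psi\in\mathcal C^1$. We put $N=(y^4+z^2)^{1/4}$ and assume:
\begin{itemize}
\item[(P1)] $a(0)=b(0)=0$ and $\gamma\doteq b_y(0)\ne0$. The eigenvalues of the Jacobian of $(a,b)$ at $0$ have negative real parts, and the trajectory of $w\equiv0$ tends to $0$.
\item[(P2)] $\ell=\alpha z^2+\beta y^2z+\omega y^4+O(N^5)$, with $\alpha>0$ and $\beta^2<4\alpha\omega$.
\item[(P3)] $\Psi_y(0)\ne0$.
\end{itemize}

\begin{prop}[A criterion for chattering]
Assume {\rm(P1)--(P3)}. For every small $\varepsilon>0$ there is $T(\varepsilon)$ such that, if $t_f\ge T(\varepsilon)$, every optimal control of \eqref{planar} chatters, and $Y=0$ on $[t_{\rm in},t_{\rm out}]$.
\label{prop:planar}
\end{prop}
\proof
\step{Step 1. Localization} We use the norm given by a quadratic Lyapunov function of the linearized system. In a fixed neighbourhood of $0$ we have $\frac{d}{dt}|Y|\le-c|Y|+C\varepsilon$. By (P1) and Gronwall's inequality, all trajectories enter that neighbourhood by a fixed time if $\varepsilon$ is small. Hence the ball $\mathcal B=\{|Y|\le2C\varepsilon/c\}$ is forward invariant, and all trajectories reach it before some time $T_0(\varepsilon)$. For small $\varepsilon$ we have $Y_0\notin\mathcal B$, the data $a,b,\ell$ are analytic near $\mathcal B$, and (P2) gives
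$$
cN^4\le\ell\le CN^4,\qquad N\le C\sqrt\varepsilon\qquad\hbox{on }\mathcal B .
$$
Fix an optimal trajectory and let $t_0$ be its first time in $\mathcal B$. Then $t_0>0$ and $Y(t_0)\ne0$. The restriction to $[t_0,t_f]$ is optimal for its own initial point. Comparison with $w\equiv0$ shows that $\int_{t_0}^{t_f}\ell\,dt\le E_0$, with $E_0$ independent of $t_f$ and of the trajectory.

\step{Step 2. Steering} We claim that there are $\rho>0$ and $C_\varepsilon$, depending on $\varepsilon$, with the following property. Any $Y_1$ with $\nu=N(Y_1)\le\rho$ can be steered to $0$, and reached from $0$, in time at most $1$ and with $\int\ell\,dt\le C_\varepsilon\nu^5$.

Since $\gamma\ne0$, the equation $\dot z=b(y,z)$ can be solved near $0$ as $y=\eta(z,\dot z)$, with $\eta$ analytic and $\eta(0,0)=0$. Let $\nu>0$ and $\Lambda\ge1$. On an interval of length $\Lambda\nu$, let $z(t)$ be the cubic polynomial with $(z,\dot z)=(z_1,b(Y_1))$ at one end and $(z,\dot z)=(0,0)$ at the other. As $|z_1|\le\nu^2$ and $|b(Y_1)|\le C\nu$,
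$$
|z|\le C\Lambda\nu^2,\qquad|\dot z|\le C\nu,\qquad|\ddot z|\le C/\Lambda .
$$
Put $y=\eta(z,\dot z)$ and $w=\dot y-a$. If $\Lambda\nu\le1$, then $|y|\le C\nu$ and $|w|\le C/\Lambda+C\nu$. Choosing first $\Lambda$ large and then $\rho\le1/\Lambda$ small proves the claim.

\step{Step 3. The origin is reached} Write $[t_0,t_f]=[m-H,m+H]$ and define
$$
E(h)=\int_{m-h}^{m+h}\ell\,dt,\qquad N_\pm=N(Y(m\pm h)),\qquad1\le h\le H .
$$
Then $E'(h)\ge c(N_-^4+N_+^4)$. If $N_\pm\le\rho$, we can replace the trajectory on $[m-h,m+h]$ by one that goes to $0$, waits there, and returns. Optimality gives $E(h)\le C_\varepsilon(N_-^5+N_+^5)$. Otherwise $E'(h)\ge c\rho^4$, while $E(h)\le E_0$. In both cases
$$
E(h)\le C_\varepsilon'\,E'(h)^{5/4}.
$$
If $E(1)>0$, it follows that $(E^{1/5})'\ge c_\varepsilon>0$, whence $E_0^{1/5}\ge c_\varepsilon(H-1)$. This is false for large $t_f$. Therefore $Y=0$ on $[m-1,m+1]$.

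If $Y$ vanishes at two times in $[t_0,t_f]$, then by optimality it vanishes between them. So its zero set in $[t_0,t_f]$ is an interval $[t_{\rm in},t_{\rm out}]$, with $t_0<t_{\rm in}<t_{\rm out}$, and $w=0$ there.

\step{Step 4. The co-states} The Pontryagin Principle on $[t_0,t_f]$, with free endpoint, gives
$$
\dot\lambda=-\ell_y-\lambda a_y-\mu b_y,\qquad\dot\mu=-\ell_z-\lambda a_z-\mu b_z,\qquad\lambda w=-\varepsilon|\lambda|,
$$
with $(\lambda,\mu)(t_f)=\nabla\Psi(Y(t_f))$. On $[t_{\rm in},t_{\rm out}]$ we have $w=0$, so $\lambda=0$, and then $\mu=0$ because $\gamma\neq0$. By (P3), $t_{\rm out}<t_f$. The problem is autonomous, so its minimized Hamiltonian is constant:
\begin{equation}
\ell+\lambda a-\varepsilon|\lambda|+\mu b=0\qquad\hbox{on }[t_0,t_f].
\label{H0}
\end{equation}

\step{Step 5. The zeros of $\lambda$ outside $[t_{\rm in},t_{\rm out}]$ are isolated} The constants in this step do not depend on $\varepsilon$. By analyticity, the expansion in (P2) may be differentiated, with $y$ of weight $1$ and $z$ of weight $2$. Note that $b=\gamma y+O(N^2)$.

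Since $\lambda\in\mathcal C^1$, it suffices to consider a time at which $\lambda=\dot\lambda=0$ and $N>0$. At that time $\mu=-\ell_y/b_y=O(N^3)$, and \eqref{H0} becomes
$$
0=\ell-\ell_y\,b/b_y=\alpha z^2-\beta y^2z-3\omega y^4+O(N^5).
$$
With $D=2\alpha z-\beta y^2$, this reads $D^2=(\beta^2+12\alpha\omega)y^4+O(N^5)$. Since $N^4\le C(D^2+y^4)$ and $N$ is small, we obtain $|D|\ge cN^2$.

The function $\dot\lambda$ is Lipschitz continuous, and $\ddot\lambda=A_0(t)+A_1(t)w(t)$ with $A_0,A_1$ continuous. At the time considered, for every $|w|\le\varepsilon$,
\begin{align*}
A_0+A_1w&=-(\ell_{yy}+\mu b_{yy})(a+w)-(\ell_{yz}+\mu b_{yz})\,b+b_y(\ell_z+\mu b_z)\\
&=\gamma D+O(\varepsilon N^2+N^3).
\end{align*}
For small $\varepsilon$, therefore, $\ddot\lambda$ has the strict sign of $\gamma D$ almost everywhere near that time, and the zero is isolated. Consequently $w=\pm\varepsilon$ on $[t_0,t_{\rm in})\cup(t_{\rm out},t_f]$, with finitely many switchings on each compact subset.

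\step{Step 6. The switchings accumulate} Suppose that $w$ is a constant $\pm\varepsilon$ just before $t_{\rm in}$, or just after $t_{\rm out}$. Let $s$ be the time measured from that junction, where $y,z,\lambda,\mu$ all vanish. The equations give successively
$$
y=ws+O(s^2),\quad z=\frac{\gamma w}{2}s^2+O(s^3),\quad\mu=-\frac{\alpha\gamma w+\beta w^2}{3}s^3+O(s^4),
$$
$$
\lambda=\frac{w}{12}\big(\alpha\gamma^2-2\beta\gamma w-12\omega w^2\big)s^4+O(s^5).
$$
If $\varepsilon$ is small, the bracket is positive, so $\lambda w>0$ for small $s\neq0$. This contradicts $\lambda w=-\varepsilon|\lambda|$.\fin

\begin{theo}[Infinitely many switchings]
Consider the $\tanh$ family in either of the following situations.

\noindent a) {\sc Inhibitory loop}: $\varphi(x)=x^3$, and the membrane constants are arbitrary.

\noindent b) {\sc Excitatory branch}: $\tau_E=\tau_T$, and $\tau_I$ and $n$ are arbitrary.

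\noindent Then there are positive constants $L,c_{jk},x_l,Q,\widehat x$ with the following property. Let $S$ satisfy \eqref{S}, and let
$$
\tanh\xm=\tanh\widehat x-\epsilon,\qquad\tanh\xM=\tanh\widehat x+\epsilon .
$$
If $\epsilon>0$ is small, and $t_f$ is large depending on $\epsilon$ and $S$, then optimal controls exist and every one of them chatters.
\label{theo:fuller}
\end{theo}
\proof Existence was shown in Section \ref{sec:model}. In both cases we apply Proposition \ref{prop:planar} with
$$
w=c_{sT}(\tanh x_s-\tanh\widehat x)/\tau_T,\qquad\varepsilon=c_{sT}\,\epsilon/\tau_T .
$$
Given a reference value $\Vh_k$, we write
$$
\Delta_k(y)=G_k(\Vh_k+y)-G_k(\Vh_k),\qquad\widehat R_k(y)=\Delta_k(y)-G_k'(\Vh_k)\,y .
$$

\noindent a) Let $h(\theta)=\tanh\theta^3$. With $s=\theta^3$ and $T=\tanh s$,
$$
\frac{\theta h''}{h'}=2-6sT,\qquad\frac{\theta^2h'''}{h'}=\chi(s)\doteq2-36sT-18s^2(1-3T^2).
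$$
We have $\chi(0)=2$, and $\chi(1/4)<0$ because $2/9<\tanh(1/4)<1/4$. On $(0,1/4]$,
$$
\chi'=-36T-36s(1-T^2)-36s(1-3T^2)+108s^2T(1-T^2)<0,\qquad2-6sT>1 .
$$
So there is $\theta_0>0$ at which $h''>0$, $h'''=0$, $h''''<0$ and $\theta_0>h'/h''$.

Fix any $c_{dI}>0$, and take $L$ so small that
$$
\Vh_T=-55+\frac{\theta_0}{L},\qquad
Q\doteq\Vh_T-\frac{G_T'(\Vh_T)}{G_T''(\Vh_T)}=-55+\frac1L\Big(\theta_0-\frac{h'(\theta_0)}{h''(\theta_0)}\Big)>0 .
$$
Take $C_I>-55$ and $\Vh_I=C_I+G_T(\Vh_T)$. Choose $c_{IT}$ so that $d=G_I'(\Vh_I)$ satisfies
\begin{equation}
Qd\,G_T''(\Vh_T)=1,\qquad\hbox{and hence}\qquad Qd\,G_T'(\Vh_T)=\Vh_T-Q .
\label{tune}
\end{equation}
Choose $B>-70$, $c_{sT}$ and $\widehat x$ with $B+c_{sT}\tanh\widehat x=\Vh_T+G_I(\Vh_I)$. Finally take $c_{sE}<15$, so that the excitatory cell never fires.

The variables $y=V_T-\Vh_T$ and $z=V_I-\Vh_I$ satisfy
$$
\tau_T\dot y=-y-\Delta_I(z)+\tau_Tw,\qquad\tau_I\dot z=-z+\Delta_T(y).
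$$
The Jacobian at $0$ has negative trace and positive determinant, and $\Delta_T'(0)>0$. The function $\tau_T\int_0^y\Delta_T+\tau_I\int_0^z\Delta_I$ is positive definite and proper. For $w=0$ its derivative is $-y\Delta_T(y)-z\Delta_I(z)$, which is negative away from $0$. Thus (P1) holds.

Up to a constant, $g_{sT}(x_s)=\tau_T\dot y+y+dz+\widehat R_I(z)$, and $z=\Delta_T(y)-\tau_I\dot z$. We substitute these into \eqref{cost} and use \eqref{tune}. Up to a constant, $\J$ is then the functional in \eqref{planar} with
$$
\ell=\frac{y^2}{2}-Qd\,\widehat R_T(y)-Q\widehat R_I(z),\qquad\Psi=S(\Vh_T+y)-Q\tau_Ty+Qd\,\tau_Iz .
$$
The terms in $y^2$ cancel by \eqref{tune}, and there is no term in $y^3$. So (P2) holds with
$$
\alpha=-\frac Q2G_I''(\Vh_I)>0,\qquad\beta=0,\qquad\omega=-\frac{Qd}{24}G_T''''(\Vh_T)>0 .
$$
Condition (P3) follows from \eqref{S}.

\smallskip
\noindent b) Let $\tau=\tau_E=\tau_T$, $L=4/70$ and $c_{sE}=c_{sT}=c_{ET}=40$. Take $c_{lI}+c_{dI}<15$, so that the inhibitory cell never fires. Define $\Vh_E\approx-43.48$ by $\tanh(L(\Vh_E+55))=1/\sqrt3$. At this point
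$$
d\doteq G_E'=\frac{32}{21},\qquad G_E''=-\frac{2Ld}{\sqrt3},\qquad G_E'''=0,\qquad G_E''''=-4L^2G_E''.
$$
We set
$$
\Vh_T=-1/G_E''(\Vh_E)\approx9.95,\qquad Q=(1+d)\Vh_T\approx25.10,
$$
$$
g_{lT}(x_l)=\Vh_T-\Vh_E-40/\sqrt3\approx30.33,\qquad\tanh\widehat x=(\Vh_E+70)/40\approx0.663 .
$$
The variables $y=V_E-\Vh_E$ and $z=V_T-\Vh_T-y$ satisfy
$$
\tau\dot y=-y+\tau w,\qquad\tau\dot z=-z+dy+\widehat R_E(y),
$$
so (P1) holds. Up to a constant, the integrand of \eqref{cost} is
$$
\Vh_T(y+z)+\frac12(y+z)^2-Q(\tau\dot y+y).
$$
We substitute $z=dy+\widehat R_E-\tau\dot z$ in the term $\Vh_Tz$, and $y=(z+\tau\dot z-\widehat R_E)/d$ in the term $yz$. This gives \eqref{planar} with
$$
\ell=\Big(\frac12+\frac1d\Big)z^2-\frac{z\widehat R_E(y)}{d}+\frac{y^2}{2}+\Vh_T\widehat R_E(y),
$$
$$
\Psi=S(\Vh_T+y+z)-Q\tau y-\Vh_T\tau z+\frac{\tau z^2}{2d}.
$$
Hence $\alpha=\frac12+\frac1d$, $\beta=L/\sqrt3$ and $\omega=L^2/6$. Since $4\alpha\omega-\beta^2=2L^2/(3d)>0$, (P2) holds. Again (P3) follows from \eqref{S}.\fin

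The constants above are tuned, and one cell is silent. Neither feature is needed for a large finite number of switchings.

\begin{prop}[Many switchings on open sets of constants]
Fix $S$ and $t_f$ from an example given by Theorem \ref{theo:fuller} a). For every integer $M$ there is a nonempty open set of positive constants $(\tau_k,c_{jk},L,x_l,Q,\xm,\xM)$, satisfying \eqref{S}, with the following property. Every optimal control makes all three cells fire, and it equals $\xm$ and $\xM$ alternately on $M$ disjoint intervals.
\end{prop}
\proof In the example, put $c_{ET}=0$ and enlarge $c_{sE}$. This does not change $V_T$, $V_I$ or $\J$. The time $t_0$ has a positive lower bound, so for large $c_{sE}$ all three potentials exceed their thresholds on $[t_0,t_f]$ along every optimal trajectory. Direct substitution shows that the co-states of Step 4 are $\lambda=\tau_T(p-Q)$ and $\mu=\tau_I(q+Qd)$. Thus $p-Q$ changes sign infinitely often on $[t_0,t_f]$, and $r=0$.

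Take any sequence of positive constants converging to these, and any corresponding optimal controls. Along a subsequence, $\tanh x_s$ converges weakly-$*$ and the potentials converge uniformly. The limit is optimal, because every control of the limit problem can be rescaled to the nearby control intervals. On its interval $[t_0,t_f]$ the potentials stay above the thresholds, so \eqref{pmp} applies and the co-states converge uniformly. Hence $c_{sT}(p-Q)+c_{sE}r$ eventually has alternating strict signs on $M$ disjoint intervals. The conclusion therefore holds for all positive constants close enough to the limit ones.\fin

\section{The set of all optimal controls}
\label{sec:all}

In this section $\tau_E,\tau_I,\tau_T,t_f>0$ and $0<\xm<\xM$ are fixed and arbitrary. We shall make $V_E$ strictly increasing in time, so that the slope of $G_E$ can be chosen separately at each instant. We choose it so that the function in \eqref{pmp} vanishes identically on a prescribed time interval. The main point is that the resulting $G_E$ is convex on the reachable range, which gives global optimality.

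Let $0\le t_1<t_2<t_f$. We assume $V_{E0}<V_{uE}$ if $t_1>0$, and $V_{E0}=V_{uE}$ if $t_1=0$. Fix $B$, $C_I$ and couplings $G_I$, $\widetilde G_T$ as in Section \ref{sec:model}, both of class $\mathcal C^2(\R)$ with bounded first and second derivatives. For $\sigma>0$, the response to the large fibers alone and its co-state are given by
$$
\left\{
\begin{array}{ll}
\tau_I\dot V_I^0=-V_I^0+C_I,&V_I^0(0)=V_{I0},\\[.1cm]
\tau_T\dot V_T^0=-V_T^0+B-G_I(V_I^0),&V_T^0(0)=V_{T0},\\[.1cm]
\tau_T\dot p^0=p^0-V_T^0,&p^0(t_f)=\sigma .
\end{array}
\right.
$$
We write $\Gamma[p]=(\tau_E\dot p-p+Q)/p$ and assume
\begin{equation}
\left\{
\begin{array}{l}
\sigma<Q,\qquad\tau_E\dot p^0-p^0+Q>0\ \hbox{ on }[0,t_f],\\[.1cm]
p^0>0\ \hbox{ and }\ \frac{d}{dt}\Gamma[p^0]>0\ \hbox{ on }[t_1,t_f].
\end{array}
\right.
\label{back}
\end{equation}
The function $p^0$ does not depend on $Q$, and the coefficient of $Q$ in $\frac{d}{dt}\Gamma[p^0]$ is $-\dot p^0/(p^0)^2$. Hence \eqref{back} holds for all large $Q$ whenever
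\begin{equation}
p^0>0\quad\hbox{and}\quad\dot p^0<0\quad\hbox{on }[t_1,t_f].
\label{back2}
\end{equation}

\begin{lemma}
Assume \eqref{back}, and let $x_s^*$ be any control equal to $\xM$ outside $[t_1,t_2]$. Put $S(V)=\tau_T\sigma V$ and $G_T=\varepsilon\widetilde G_T$. For every small $\varepsilon>0$ there are $g_{sE}$, $g_{sT}$ and $G_E$ such that the data are admissible and $x_s^*$ is the unique optimal control. Moreover, $G_E$ is convex on an interval containing all reachable values of $V_E$, and $|V_T-V_T^0|+|V_I-V_I^0|\le C\varepsilon$ for all controls.
\label{lem:real}
\end{lemma}
\proof
\step{Step 1. The input synapses} Let $u(x)=\tanh(\Lambda x)/\tanh(\Lambda\xM)$, with $\Lambda$ so large that $u(\xm)>1-e^{-t_f/\tau_E}$. Put
$$
g_{sE}=Au,\qquad g_{sT}=\varepsilon u,
$$
where $A>0$ is chosen so that $V_E^*(t_1)=V_{uE}$ (take $A=1$ if $t_1=0$). The function $V_E^*$ does not depend on $\varepsilon$. For every control, $V_E-V_{E0}\le A(1-e^{-t_f/\tau_E})$. Therefore $\dot V_E^*$ has a positive lower bound.

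\step{Step 2. A fixed point} Given $\Theta\in\mathcal C[t_1,t_f]$, let
$$
\mathcal E(t)=0\quad(t\le t_1),\qquad\mathcal E(t)=\frac\varepsilon A\int_{t_1}^t\Theta\,\dot V_E^*\,ds\quad(t\ge t_1).
$$
Solve the last two equations of \eqref{sys} with the control $x_s^*$ and with $\mathcal E(t)$ in place of $G_E(V_E)$. Then solve the first two equations of \eqref{adj}, and define
$$
\mathcal T\Theta=\Gamma[p]+m[p]\,(t-t_2)_+,\qquad
m[p]=\frac{\tau_E(Q-\sigma)}{\int_{t_2}^{t_f}e^{(t_f-s)/\tau_E}(s-t_2)\,p(s)\,ds}.
$$
For $\varepsilon=0$ we have $p=p^0$, so $\mathcal T$ has a constant value $\Theta^0$. Let $\Theta$ range over the closed unit ball centred at $\Theta^0$. Gronwall's inequality and the equations show that
$$
V_I^*-V_I^0,\quad V_T^*-V_T^0,\quad\dot V_T^*-\dot V_T^0,\quad p-p^0,\quad\dot p-\dot p^0
$$
are $O(\varepsilon)$ in $L^\infty$, and that $q$ and $\dot q$ are bounded. Differentiating $\tau_T\dot p=p-V_T^*-\varepsilon\widetilde G_T'(V_T^*)q$ also gives $\ddot p-\ddot p^0=O(\varepsilon)$ in $L^\infty$. So for small $\varepsilon$ the function $p$ satisfies \eqref{back}, the last inequality holding almost everywhere. In particular $m[p]>0$.

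The unknown $\Theta$ enters the equations only through $\mathcal E$, which carries a factor $\varepsilon$. Since $G_I'$ and $\widetilde G_T'$ are Lipschitz continuous, the map $\Theta\mapsto(p,\dot p)$ has Lipschitz constant $O(\varepsilon)$ in the uniform norm. Thus $\mathcal T$ is a contraction of the ball into itself. Its fixed point $\Theta$ is positive and strictly increasing.

\step{Step 3. The function $G_E$} Put $G_E=0$ up to $V_{uE}$, and define it on $[V_{uE},V_E^*(t_f)]$ by
$$
G_E'(V_E^*(t))=\frac{\varepsilon}{A}\,\Theta(t),\qquad t_1\le t\le t_f .
$$
Continue it along its tangent up to $V_{E0}+A$, and then as a bounded, strictly increasing $\mathcal C^1$ function with bounded derivative. The data are admissible, and $G_E$ is convex and $O(\varepsilon)$ on $(-\infty,V_{E0}+A]$. This gives the last assertions of the lemma. Since $G_E(V_E^*(t))=\mathcal E(t)$, the functions of Step 2 are the true potentials and co-states of $x_s^*$.

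\step{Step 4. The switching function} Let $\Phi=\varepsilon(p-Q)+Ar$, so that the function in \eqref{pmp} is $\Phi(t)u(x)$. By \eqref{adj}, $\Phi(t_f)=-\varepsilon(Q-\sigma)$ and
$$
\tau_E\dot\Phi-\Phi=
\left\{
\begin{array}{ll}
\varepsilon(\tau_E\dot p-p+Q)>0,&t<t_1,\\[.1cm]
\varepsilon p\,(\Gamma[p]-\Theta)=-\varepsilon\,m[p]\,p\,(t-t_2)_+,&t>t_1 .
\end{array}
\right.
$$
We integrate backwards from $t_f$. The choice of $m[p]$ gives $\Phi(t_2)=0$. Hence $\Phi=0$ on $[t_1,t_2]$ and $\Phi<0$ elsewhere.

\step{Step 5. Global optimality} Let $x_s$ be any control. Outside $[t_1,t_2]$ we have $\delta u\le0$, so $\Phi\,\delta u=|\Phi|\,|\delta u|$ everywhere. For $t<t_1$ we have $V_E\le V_E^*<V_{uE}$, so $R_E=0$. For $t>t_1$ we have $p>0$, and $R_E\ge0$ by convexity. Finally,
$$
|qR_T|\le C\varepsilon(\delta V_T)^2,\qquad|pR_I|\le C(\delta V_I)^2,\qquad\|\delta V_I\|_{L^2}\le C\varepsilon\|\delta V_T\|_{L^2}.
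$$
For small $\varepsilon$, these two remainders are absorbed by $\frac12\int(\delta V_T)^2$ in Lemma \ref{lem:id}. Thus
\begin{equation}
\J(x_s)-\J(x_s^*)\ge\int_0^{t_f}|\Phi|\,|\delta u|\,dt+\int_{t_1}^{t_f}pR_E\,dt\ge0 .
\label{suff}
\end{equation}
Suppose that $\J(x_s)=\J(x_s^*)$. The first integral gives $x_s=x_s^*$ outside $[t_1,t_2]$. Since $G_E$ is strictly convex on $[V_{uE},V_E^*(t_f)]$, the second gives $V_E=V_E^*$ on $(t_1,t_f)$. By the first equation of \eqref{sys}, $x_s=x_s^*$ almost everywhere.\fin

\begin{theo}[Characterization of the optimal controls]
Let $\tau_E,\tau_I,\tau_T,t_f>0$ and $0<\xm<\xM$ be given, and let $x_s^*:[0,t_f]\to[\xm,\xM]$ be measurable.

\noindent a) {\sc Free resting potentials and thresholds}. There are admissible data for which $x_s^*$ is the unique optimal control if and only if $x_s^*=\xM$ almost everywhere near $t_f$.

\noindent b) {\sc Standard data}. Assume that $x_s^*=\xM$ almost everywhere near $0$ and near $t_f$, and let $\eta>0$. Then $x_s^*$ is the unique optimal control for some standard admissible data, under which $V_T<\eta$ on $[0,t_f]$ for all controls.
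\label{theo:all}
\end{theo}
\proof Suppose that $V_T^0$ is positive and nonincreasing on $[t_1,t_f]$, and take $0<\sigma<V_T^0(t_f)$. For $t\ge t_1$,
$$
p^0(t)=\sigma e^{(t-t_f)/\tau_T}+\frac1{\tau_T}\int_t^{t_f}e^{(t-s)/\tau_T}V_T^0(s)\,ds
$$
lies strictly between $0$ and $V_T^0(t)$. So \eqref{back2} holds, and Lemma \ref{lem:real} applies for large $Q$, for instance with $\widetilde G_T(V)=\tanh((V-V_{uT})_+^3)$. It remains to produce such a function $V_T^0$.

\smallskip
\noindent a) Necessity is Proposition \ref{prop:final}. For sufficiency take $t_1=0$, $V_{E0}=V_{uE}$, $V_{I0}<V_{uI}$, $V_{T0}>0$ and $x_l=0$. Then $V_T^0\equiv V_{T0}$.

\smallskip
\noindent b) Choose $0<t_1<t_2<t_f$ with $x_s^*=\xM$ outside $[t_1,t_2]$, and put $t'=t_1/2$. Choose $C_I$ so that $V_I^0(t')=-55$, and $B>0$ so that $V_T^0(t')=\eta/2$. These choices do not involve $G_I$. Now let
$$
G_I(V)=B\tanh\big(\kappa(V+55)_+^3\big),\qquad F(t)=B-G_I(V_I^0(t)).
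$$
The function $F$ is positive and nonincreasing, so $V_T^0>0$ on $[t',t_f]$. As $\kappa\to\infty$, $F$ tends boundedly to $0$ on $(t',t_f]$. Hence $V_T^0$ tends to $\frac\eta2e^{-(t-t')/\tau_T}$ uniformly on $[t',t_f]$.

For large $\kappa$, therefore, $V_T^0\le3\eta/4$ on $[0,t_f]$ and $\tau_T\dot V_T^0(t_1)=F(t_1)-V_T^0(t_1)<0$. Since $\tau_T\ddot V_T^0+\dot V_T^0=\dot F\le0$, the derivative $\dot V_T^0$ stays negative on $[t_1,t_f]$. The bound $V_T<\eta$ follows from Lemma \ref{lem:real} for small $\varepsilon$.\fin

\begin{rem}\rm
Thus the unique optimal control may have no switching at all. On $[t_1,t_2]$ it may also avoid both extreme values, or take each of them on a set of positive measure in every subinterval. In these examples $G_E$ depends on $x_s^*$ and need not be $\mathcal C^2$ above its threshold, and $g_{sT}$, $G_E$ and $G_T$ are small on the reachable range. Theorem \ref{theo:fuller} shows that passing to analytic synapses does not restore finiteness of the number of switchings.\fin
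\end{rem}

\begin{rem}\rm
If $\tau_E=\tau_T=\tau$, arbitrary behaviour on a short interval also occurs for standard data with $V_T<0$ under all controls. Take $B=-1$, $\sigma=1$, $Q=2$ and $G_I(V)=b\tanh(\kappa(V+55)_+^3)$. Choose $C_I$ so that $V_I^0$ crosses its threshold at $t_f-1/b$. Then $-70-1/\tau\le V_T^0\le-1$, and
$$
\tau\dot p^0-p^0+Q=Q-V_T^0>0,\qquad\Gamma[p^0]=(Q-V_T^0)/p^0 .
$$
Taking first $b$ and then $\kappa$ large makes $-\dot V_T^0(t_f)$ arbitrarily large, while $\dot p^0(t_f)$ stays bounded. So \eqref{back} holds for $t_1$ close to $t_f$, and Lemma \ref{lem:real} applies.\fin
\end{rem}

Our last result concerns existence and uniqueness. Theorem 4 of \cite{DD} asserts existence when $G_T$ and $G_E$ are convex and $G_I$ is concave. A bounded convex or concave function on $\R$ is constant, so we read this hypothesis on the reachable ranges of the potentials.

\begin{theo}[Failure of existence and of uniqueness]
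Let $\tau_E,\tau_I,\tau_T,t_f>0$ and $0<\xm<\xM$ be given. Each of the following occurs for some standard admissible data with $G_T$, $G_E$ convex and $G_I$ concave on the reachable ranges.

\noindent a) There is no optimal control.

\noindent b) There are at least two optimal controls.
\end{theo}
\proof Take $-70<C_I<-55$, $B$ so large that $V_T^0(t_f)>0$, and $0<\sigma<V_T^0(t_f)$. Then \eqref{back2} holds for $t_1$ close to $t_f$. Let $\widetilde G_T$ be convex on $(-\infty,B+1]$. We apply Lemma \ref{lem:real}, with $Q$ large, to a control $x_s^*$ that takes an interior value on $[t_1,t_2]$. For small $\varepsilon$ we have $V_T\le B+1$ and $V_I<-55$ under all controls. So $G_I$ vanishes on the reachable range, $q=0$, and the convexity conditions hold. By \eqref{adj}, $r>0$ on $[0,t_f)$.

\smallskip
\noindent a) Replace $g_{sE}$ by a strictly increasing $\mathcal C^1$ function $\widetilde g_{sE}$ that is larger than $g_{sE}$ on $(\xm,\xM)$ and equal to it elsewhere. Call the new functional $\widetilde\J$. Since $\widetilde g_{sE}\le A$ on $[\xm,\xM]$, the proof of \eqref{suff} still applies, with one more term:
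$$
\widetilde\J(x_s)-\J(x_s^*)\ge\int_0^{t_f}r\,(\widetilde g_{sE}-g_{sE})(x_s)\,dt\ge0 .
$$
The two functionals agree on controls with values in $\{\xm,\xM\}$. There are such controls $x^j$ with $u(x^j)\to u(x_s^*)$ weakly-$*$, so $\inf\widetilde\J=\J(x_s^*)$. By the last inequality, a minimizer of $\widetilde\J$ would take only extreme values. It would then minimize $\J$ and differ from $x_s^*$, which is impossible.

\smallskip
\noindent b) Keep $g_{sE}$, put $\sigma_1=\sigma$, and choose $\sigma_2\in(\sigma,Q)$. Let $\J_j$ be the functional with final cost $\tau_T\sigma_jV$. Along $x_s^*$, passing from $\sigma_1$ to $\sigma_2$ increases $p$ by $(\sigma_2-\sigma_1)e^{(t-t_f)/\tau_T}$ and does not decrease $r$. So $\Phi$ becomes positive on $(t_1,t_2)$, where $x_s^*>\xm$. By \eqref{pmp}, $x^1=x_s^*$ does not minimize $\J_2$. Let $x^2$ be a minimizer of $\J_2$, which exists by Section \ref{sec:model}. By uniqueness, it does not minimize $\J_1$.

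Let $I(x_s)$ be the integral in \eqref{cost}, let $v(x_s)=V_T(t_f)$, and put $S_j(V)=\tau_T\sigma_jV-\min\J_j$. Then $I+S_j(v)\ge0$, with equality at $x^j$ and strict inequality at the other of the two controls. Hence neither $v(x^1)$ nor $v(x^2)$ is the corner of $\min\{S_1,S_2\}$.

By modifying this minimum near its corner, we obtain a $\mathcal C^1$ function $S\ge\min\{S_1,S_2\}$ that agrees with it at $v(x^1)$ and $v(x^2)$. Its derivative can be kept arbitrarily close to the interval $[\tau_T\sigma_1,\tau_T\sigma_2]$, so \eqref{S} holds. For this final cost, $\J\ge0$ and $\J(x^1)=\J(x^2)=0$.\fin

\end{document}
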